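\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Notation}[Theorem]{Notation}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\rD}{\rho_{\mathcal D}}
\newcommand{\rCN}{\rho_{\mathrm{CN}}}

\begin{document}
\begin{frontmatter}

\title{Recovering Categorical Frequencies from Their Density Matrix: Sharp Identifiability Thresholds}
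\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the density matrix of a labeled survey, built from square roots of class-conditional frequencies, determines those frequencies.
For $q$ questions and $k\ge3$ classes, the count-based operator determines a generic frequency table, up to relabeling of the classes, if and only if $k\le 2q-3$.
The class-normalized operator determines generic class profiles if and only if $k\le 2q-1$.
Neither threshold depends on the numbers of modalities.
With one more class, the number of tables sharing an operator is generically finite, but it reaches $2^{\Theta(k^2)}$ on open sets when the questions have enough modalities.
For long surveys with $m$ modalities per question, the dominant $r$-dimensional eigenspace alone determines generic profiles if and only if $r>(1-1/m)k$.
\end{abstract}

\begin{highlights}
\item Exact number of classes up to which the density operator is a lossless summary
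\item Lipschitz recovery of the frequency table below the threshold
\item One more class can raise the number of solutions from $1$ to $2^{\Theta(k^2)}$
\item Exact truncation level at which the embedding stops determining the profiles
\end{highlights}

\end{frontmatter}

\section{Introduction}

A labeled categorical dataset is commonly summarized by the table of its class-conditional frequencies.
When the variables are independent within each class, this table is a sufficient statistic.
Spectral methods summarize further: they replace the table by a positive semidefinite matrix, and that matrix by a few eigenvectors.
It is natural to ask what is lost at each step, both to understand the representation and to know what is disclosed when it is shared.

Bosch-Romeu, Falc\'o and Rodr\'iguez-Gallego \cite{BFR} proposed such a method for a survey with $q$ questions and $k$ classes.
They take the entrywise square root $X$ of the table, form the density operator $\rD=XX^\top/\tr(XX^\top)$ or a class-normalized variant $\rCN$, and embed the samples by its leading eigenvectors.
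Their analysis runs from the table to the operator and shows that nearby tables give nearby operators.
In this work, we ask the converse question: \emph{does the operator determine the table?}

At first sight it does not.
The matrices $X$ and $XQ$ give the same operator for every orthogonal $Q$, which is the familiar freedom in decomposing a mixed state \cite{HJW}.
A survey table, however, is constrained.
Every individual answers every question, so each column of $X$ has the same norm in all $q$ blocks.
We show that this constraint removes the orthogonal freedom entirely as soon as $q$ is slightly larger than $k/2$.

The closest uniqueness results we know concern decompositions whose factors lie on a given variety.
The classical trisecant lemma and the theorem of Domanov and De Lathauwer \cite{DDL} recover generic factors from their span, provided that their number does not exceed the codimension of the variety; see \cite{JLV} for algorithms.
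Here this gives $k\le q-1$, about half of the true range.
For $\rD$ our question is one of identifiability on a secant variety, for which general criteria exist \cite{CC,COV,MM}.
Their hypotheses have to be verified for each variety, and they require free weights, which $\rCN$ does not have.
In matrix terms, we count the orthonormal bases in which several symmetric matrices have zero diagonal.
The existence of such bases for one matrix, and of almost such bases for two, is studied in \cite{Fillmore,DF}.

Our proofs borrow from several sources.
Stress matrices come from Connelly's work on global rigidity \cite{Connelly}, and the linear system they satisfy here has the form studied by White and Whiteley \cite{WW}.
The second-order argument for $\rD$ follows the Hessian criterion of \cite{CC,COV}.
For $\rCN$ we add a monodromy argument in the manner of Harris \cite{Harris}.
Truncation leads to Minkowski sums of spheres, which Gesmundo and Meroni \cite{GM} studied through their support functions.

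\subsection{Contributions}

We obtain the following results.
\begin{itemize}
\item \textbf{Exact identifiability thresholds.}
For both operators and all modality sizes, we find the values of $k$ for which a generic table is determined (Theorems~\ref{thm:many}, \ref{thm:unique} and \ref{thm:critical}; see Table~\ref{tab:summary}).
In that range the inverse satisfies a Lipschitz bound.

\item \textbf{Multiplicity at the critical number of classes.}
With one more class there are generically at most $2^{k^2}$ solutions.
For large $k$ and at least $k$ modalities per question, there are more than $2^{k^2/4}$ on an open set (Theorem~\ref{thm:exponential}).

\item \textbf{Exact truncation threshold.}
With $m$ modalities per question and $q>k^2$, the dominant eigenspace determines generic profiles exactly when fewer than $k/m$ eigenvectors are discarded (Theorem~\ref{thm:truncation}).
\end{itemize}

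\begin{table}[h]
\centering
\caption{Number of tables, up to relabeling, with the same operator as a generic table, for $k\ge3$. For $\rCN$ only the class profiles are counted.}
\label{tab:summary}
\begin{tabular}{c c c c}
\toprule
Operator & One & Finitely many, at least two on an open set & Infinitely many\\
\midrule
$\rD$ & $k\le 2q-3$ & $k=2q-2$ & $k\ge 2q-1$\\
$\rCN$ & $k\le 2q-1$ & $k=2q$ & $k\ge 2q+1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:setup} places the two operators in a common framework.
Section~\ref{sec:first} computes the rank of the operator map, and Section~\ref{sec:global} proves global uniqueness.
Section~\ref{sec:critical} treats the critical number of classes.
Section~\ref{sec:truncation} studies truncated embeddings.
The last two sections discuss limitations and open questions.

\section{Frequency Tables and Their Density Operators}
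\label{sec:setup}

We first describe the amplitude matrices that a survey can produce.
The two operators differ only in the number $c$ of quadratic equations satisfied by each column.

\begin{Notation}[Blocks]
There are $k\ge2$ classes and $q\ge1$ questions, with $m_i\ge2$ modalities and $d=\sum_i m_i$.
We write $x^{(i)}\in\R^{m_i}$ for block $i$ of $x\in\R^d$ and $P_i$ for the orthogonal projector onto that block.
We set $V=\{x:\|x^{(i)}\|=1\text{ for all }i\}$.
A vector or matrix is \emph{positive} if all its entries are.
\end{Notation}

\begin{Definition}[Tables and operators]
A \emph{table} is a matrix $F\in\R_{\ge0}^{d\times k}$ whose column $y$ sums to the same number $w_y>0$ over each block, with $\sum_yw_y=1$.
Thus $F$ is the frequency matrix of \cite{BFR} divided by the sample size, with real entries allowed.
Its \emph{profiles} are $p_y=Fe_y/w_y$.
With $\psi_y=\sqrt{p_y}\in V$, the operators of \cite{BFR} are
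\[
\rD=\frac1q\sum_{y=1}^k w_y\,\psi_y\psi_y^\top,\qquad
\rCN=\frac1{qk}\sum_{y=1}^k\psi_y\psi_y^\top .
\]
For $\rD$, let $\nu(F)$ be the number of tables with $k$ classes, up to column order, that have the same operator as $F$.
For $\rCN$, define $\nu(F)$ in the same way, counting only the lists of profiles.
\end{Definition}

\begin{Notation}[Common framework]
For $B=\sum_i\lambda_iP_i$ put $\beta(B)=\sum_i\lambda_i$.
In the \emph{count-based case}, let $\cL$ be the space of such $B$ with $\beta(B)=0$, and let $c=q-1$.
In the \emph{class-normalized case}, let $\cL$ be the space of all such $B$, and let $c=q$.
In both cases $c=\dim\cL$, and we define
\[
\cV=\{x\ne0:\ x^\top Bx=\beta(B)\text{ for all }B\in\cL\},\qquad
\Phi:\cV^k\to\Sym_d,\quad \Phi(X)=XX^\top .
\]
Two matrices in $\cV^k$ are \emph{equivalent} if their columns agree up to order and signs.
\end{Notation}

The set $\cV$ is the cone over $V$ in the first case and $V$ itself in the second.
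It is a connected analytic manifold of dimension $d-c$, with normal space $\cL x$ at $x$.
A table corresponds to the matrix $X\in\cV^k$ with columns $\sqrt{w_y}\,\psi_y$ or $\psi_y$, respectively.
Then $\nu(F)$ is the number of inequivalent nonnegative points of $\Phi^{-1}(\Phi(X))$.
The condition $\sum_y w_y=1$ only fixes a scale, which can be read from $\tr\Phi(X)$, so we may ignore it.

\begin{Definition}[Genericity]
A subset of a semialgebraic manifold is \emph{thin} if it lies in a semialgebraic set of smaller dimension.
A property is \emph{generic} if it holds outside a thin set, and hence on an open dense set of full measure.
\end{Definition}

We use the following standard facts \cite{BCR}, together with the formula for the dimension of a semialgebraic family.
A semialgebraic set that is not thin has an interior point.
A rational function on $\cV^k$ that is not identically zero is generically nonzero.
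If a semialgebraic relation between $X$ and $X'$ can be solved for every $X$ in an open set, then it has an analytic solution $X'(X)$ on a smaller open set.

\begin{Remark}[Splitting modalities]
\label{rem:split}
Replacing a coordinate $t$ by $\ell$ coordinates equal to $t/\sqrt\ell$ is a linear isometry.
It preserves positivity and all the matrices $X^\top P_iX$.
We use it to transfer examples from small modality sizes to larger ones.
\end{Remark}

\section{First-Order Analysis of the Operator Map}
\label{sec:first}

The orthogonal group has dimension $\binom k2$.
Since traces are preserved, the condition $XQ\in\cV^k$ imposes $c(k-1)$ equations on $Q$.
These two numbers agree when $k=2c$.
In this section we show that the equations are as independent as this count allows, even for binary questions, where each $X^\top P_iX$ has rank at most two.

\subsection{Stresses and multipliers}

\begin{Definition}[Stresses, multipliers, and regular points]
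Let $X=[x_1\cdots x_k]\in\cV^k$.
A \emph{stress} of $X$ is a matrix $\Omega\in\Sym_d$ orthogonal to the image of $d\Phi_X$.
A \emph{multiplier} is a tuple $(D_1,\dots,D_k)\in\cL^k$ such that
\begin{equation}
\label{eq:mult}
x_y^\top(D_y-D_z)x_z=0\qquad(y<z).
\end{equation}
We call $X$ \emph{regular} if it has rank $k$ and $d\Phi_X$ is injective.
\end{Definition}

Constant tuples are always multipliers.
Deleting columns preserves regularity.

\begin{Lemma}[Linearization]
\label{lem:linear}
Let $X\in\cV^k$ have rank $k$, and let $\mathcal M$ be its space of multipliers.
\begin{enumerate}
\item A symmetric $\Omega$ is a stress if and only if $\Omega x_y=D_yx_y$ for all $y$, with $D_y\in\cL$. The tuples that arise in this way are exactly the multipliers.
\item $\dim\ker d\Phi_X=\binom k2-ck+\dim\mathcal M$. In particular, for $k=2c$, the matrix $X$ is regular if and only if all its multipliers are constant.
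\end{enumerate}
\end{Lemma}

\begin{proof}
We have $\langle\Omega,d\Phi_X(\dot X)\rangle=2\sum_y\dot x_y^\top\Omega x_y$, so $\Omega$ is a stress exactly when each $\Omega x_y$ is normal to $\cV$.
The equation $\Omega X=Y$ has a symmetric solution exactly when $X^\top Y$ is symmetric.
For $Y=[D_1x_1\cdots D_kx_k]$ this is \eqref{eq:mult}.

Next, $\dot XX^\top+X\dot X^\top=0$ holds exactly when $\dot X=XA$ with $A$ skew-symmetric.
Such a matrix is tangent to $\cV^k$ exactly when
\begin{equation}
\label{eq:tangent}
\sum_{y<z}A_{zy}\,x_y^\top(D_y-D_z)x_z=0\qquad\text{for all }(D_y)\in\cL^k .
\end{equation}
These conditions on $A$ have rank $ck-\dim\mathcal M$.
\end{proof}

\subsection{Adding one question and two classes}

The induction below adds a question that repeats the first question on all the old classes.

\begin{Notation}[Repeated question]
\label{not:repeat}
Let all questions be binary and let $c\ge2$.
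Write $\cV^\circ$ and $\cL^\circ\subset\cL$ for the objects attached to the first $q-1$ questions.
For $x\in\R^{2q-2}$ put $\iota x=(x,x^{(1)})$, and let $E=P_q-P_1$. Then
\begin{equation}
\label{eq:iota}
\iota\cV^\circ\subset\cV,\qquad \cL=\cL^\circ\oplus\R E,\qquad (\iota x)^\top E\,\iota x'=0 .
\end{equation}
Fix positive $u,v\in V$ with the following generic properties: $u^\top Ev\neq0$; the vectors $u^{(i)},v^{(i)}$ are independent for each $i$; and the linear forms
\[
a(x)=u^\top E\iota x=\langle u^{(q)}-u^{(1)},x^{(1)}\rangle,\qquad
b(x)=v^\top E\iota x=\langle v^{(q)}-v^{(1)},x^{(1)}\rangle
\]
are independent.
\end{Notation}

\begin{Lemma}[Extension]
\label{lem:extend}
Suppose that a generic $X^\circ\in(\cV^\circ)^{2c-2}$ is regular.
Then $[\iota X^\circ,u,v]$ is regular for generic $X^\circ$.
\end{Lemma}

\begin{proof}
Since $a$ and $b$ are independent, $u$ and $v$ are independent modulo $\ran\iota$.
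The rank is therefore $2c$.
Let $x_y$ be the columns of $X^\circ$, and consider a multiplier of the extended matrix.
By \eqref{eq:iota}, its $\cL^\circ$-components on the old columns form a multiplier of $X^\circ$, so they are equal.
After subtracting a constant tuple we have
\[
D_y=\mu_yE,\qquad D_u=C+\mu E,\qquad D_v=C',\qquad C,C'\in\cL^\circ .
\]
The remaining equations are
\begin{equation}
\label{eq:new}
\mu_ya(x_y)=u^\top C\iota x_y+\mu a(x_y),\qquad
\mu_yb(x_y)=v^\top C'\iota x_y,\qquad
u^\top(C-C'+\mu E)v=0 .
\end{equation}
Eliminating $\mu_y$ shows that every $x_y$ is a zero of
\[
f(x)=b(x)\,u^\top C\iota x-a(x)\,v^\top C'\iota x+\mu\,a(x)b(x).
\]

We claim that $f\equiv0$ on $\cV^\circ$ forces $(C,C',\mu)=0$.
Write $C=\sum\alpha_iP_i$ and $C'=\sum\alpha_i'P_i$.
For $1<i<q$, the part of $f$ that is odd in $x^{(i)}$ gives $\alpha_ib(x)u^{(i)}=\alpha_i'a(x)v^{(i)}$, whence $\alpha_i=\alpha_i'=0$.
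What remains is
\[
\alpha_1b(x)\langle u^{(1)},x^{(1)}\rangle-\alpha_1'a(x)\langle v^{(1)},x^{(1)}\rangle+\mu\,a(x)b(x)=0 .
\]
The vectors $u^{(1)},u^{(q)}$ are distinct positive unit vectors, hence independent.
So at a zero of $a$ we have $b(x)\langle u^{(1)},x^{(1)}\rangle\ne0$, and $\alpha_1=0$.
In the same way $\alpha_1'=0$, and then $\mu=0$.

The triples $(C,C',\mu)$ satisfying the last equation of \eqref{eq:new} form a space of dimension $2c-2$.
By the claim, so do the corresponding functions $f$.
Only the zero function of this space vanishes at $2c-2$ generic points.
Hence $(C,C',\mu)=0$, and $\mu_y=0$ because generically $b(x_y)\neq0$.
Lemma~\ref{lem:linear} concludes the proof.
\end{proof}

\begin{Proposition}[Generic regularity]
\label{prop:regular}
If $k\le2c$, a generic $X\in\cV^k$ is regular.
\end{Proposition}

\begin{proof}
It suffices to find one regular point for $k=2c$.
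By Remark~\ref{rem:split} and Lemma~\ref{lem:linear}, we may take binary questions.
For $c=1$ and $\cL=\R B$, we only need independent $x_1,x_2\in\cV$ with $x_1^\top Bx_2\ne0$, and these exist.
Lemma~\ref{lem:extend} is the inductive step.
\end{proof}

\begin{Theorem}[Non-identifiability above the threshold]
\label{thm:many}
If $k>2c$, then $\nu(F)=\infty$ for a generic table $F$.
\end{Theorem}

\begin{proof}
By keeping the other columns fixed, we may assume $k=\max(2c+1,2)\le d+1$.
A generic $X$ then has rank at least $k-1$.
A nonzero skew-symmetric matrix has rank at least two, so $A\mapsto XA$ is injective on such matrices.
The conditions \eqref{eq:tangent} have rank at most $c(k-1)<\binom k2$, so $\ker d\Phi_X\ne0$.
By the constant rank theorem, the fiber through a generic $X$ contains a curve through $X$.
If $X$ is positive, so are the nearby points of the curve.
\end{proof}

\section{Global Identifiability}
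\label{sec:global}

Regularity excludes nearby solutions only.
To exclude distant ones, we use the fact that a second solution must share the stresses of the first, and then compare second-order information.

\subsection{A stress with nondegenerate Hessians}

Let $\Omega$ be a stress of $X$ with multiplier $(D_y)$.
The function $x^\top D_yx$ is constant on $\cV$, and $(\Omega-D_y)x_y=0$.
Hence $x_y$ is a critical point of $x^\top\Omega x$ on $\cV$, and the Hessian there is twice the form
\[
H_y(\xi)=\xi^\top(\Omega-D_y)\xi .
\]
Put $T_x=\{\xi:\xi^{(i)}\perp x^{(i)}\text{ for all }i\}$.
The tangent space of $\cV$ at $x_y$ is $T_{x_y}$ in the class-normalized case.
In the count-based case it is $T_{x_y}\oplus\R x_y$, and $x_y$ lies in the kernel of $H_y$.

\begin{Lemma}[Nondegenerate stress]
\label{lem:hessian}
Let $k=2c-1\ge3$.
A generic $X\in\cV^k$ has a stress such that $H_y$ is nondegenerate on $T_{x_y}$ for every $y$.
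\end{Lemma}

\begin{proof}
\emph{Step 1: a special point.}
Take binary questions and $X=[\iota X^\circ,u]$, with $X^\circ$ generic.
This point is regular by Lemma~\ref{lem:extend} and Proposition~\ref{prop:regular}.
Choose $C=\sum_{i<q}\alpha_iP_i\in\cL^\circ$ with all $\alpha_i\ne0$, and with all $\alpha_i=1$ in the class-normalized case.
By \eqref{eq:iota},
\[
D_u=C,\qquad D_y=\frac{u^\top C\iota x_y}{a(x_y)}\,E
\]
is a multiplier, where the $x_y$ are the columns of $X^\circ$.
Let $\Omega$ be a corresponding stress, and put $W=T_u\cap\ran X$.

Write $\xi\in W$ as $\iota\eta+tu$ with $\eta\in S:=\ran X^\circ$.
Then $(\iota\eta)^\top\Omega\,\iota\eta=0$ by \eqref{eq:iota}, and $\xi^\top Cu=0$ because $\xi\in T_u$.
Hence $\xi^\top\Omega\xi=2t\,\xi^\top Cu-t^2u^\top Cu=-t^2\beta(C)$, and
\begin{equation}
\label{eq:H}
H_u(\xi)=-\sum_{i<q}\alpha_i\|\xi^{(i)}\|^2-t^2\beta(C)\qquad(\xi\in W).
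\end{equation}

\medskip\noindent\emph{Step 2: nondegeneracy on $W$.}
In the class-normalized case, $H_u(\xi)=0$ forces $t=0$ and $\xi^{(i)}=0$ for $i<q$.
Then $\xi^{(q)}=\xi^{(1)}=0$ as well, so $H_u$ is definite on $W$.

In the count-based case $\beta(C)=0$.
The space $W_0=T_u\cap(\ran\iota\oplus\R u)$ consists of the $\xi\in T_u$ with $\xi^{(q)}-\xi^{(1)}\in\R(u^{(q)}-u^{(1)})$.
Since $\langle u^{(q)}-u^{(1)},u^{(q)}\rangle\ne0$, the blocks $\xi^{(i)}\perp u^{(i)}$ with $i<q$ are free coordinates on $W_0$.
So the right side of \eqref{eq:H} is a nondegenerate form on $W_0$, and $\dim W_0=q-1\ge2$.
The map $\xi\mapsto\eta$ is injective on $W_0$ because $u\notin T_u$, and $W$ is the preimage of $S$.
Now $S$ has codimension two in $\R^{2q-2}$.
For a generic subspace of that codimension, the preimage is a generic subspace of codimension two in $W_0$, on which the form is nondegenerate.

It remains to see that $S$ ranges over an open set of subspaces.
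If $X^\circ\mapsto\ran X^\circ$ were not a submersion, some nonzero normal vector $Bx_y$, with $B\in\cL^\circ$, would be orthogonal to $S$.
The tuple with $B$ in position $y$ and zero elsewhere would then be a nonconstant multiplier of the regular point $X^\circ$, which is impossible.
So $X^\circ$ can be chosen with $H_u|_W$ nondegenerate.

\medskip\noindent\emph{Step 3: passage to generic points.}
Split modalities to reach the given sizes $m_i$.
This changes neither regularity, nor the multiplier, nor $H_u|_W$, since all three depend only on the matrices $X^\top P_iX$.
Let $\Pi$ be the projector onto $(\ran X)^\perp$.
Then $\Omega+\tau\Pi$ is a stress with the same multiplier, and its form at $u$ is $H_u(\xi)+\tau\|\Pi\xi\|^2$.
The second term has kernel $W$ in $T_u$.
So the determinant on $T_u$ is a polynomial in $\tau$ whose leading coefficient is a positive multiple of $\det H_u|_W$, and it is nonzero for large $\tau$.

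On regular points, the stresses form the kernel of a matrix of constant rank with entries rational in $X$.
By Cramer's rule, the stress just found extends to a rational family.
Thus a generic $X$ has a stress with $H_k$ nondegenerate, and by symmetry the same holds for each index $y$.
For such an $X$, the $k$ determinants are nonzero polynomials on the space of stresses, and so is their product.
\end{proof}

\subsection{Linear relations among critical points}

The critical points of a quadratic form on $V$ are the solutions of the multivariate eigenvalue problem \cite{CW}.
For the class-normalized operator we need the following fact about them.

\begin{Lemma}[No persistent relations]
\label{lem:monodromy}
Let $q\ge2$ and let $\mathcal O\subset\Sym_d$ be nonempty and open.
Let $x_y,x'_y:\mathcal O\to V$, $1\le y\le k$, be continuous maps whose values at $\Omega$ are critical points of $x^\top\Omega x$ on $V$.
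If $\sum_yx_yx_y^\top=\sum_yx_y'x_y'^\top$ on $\mathcal O$, then at some $\Omega\in\mathcal O$ the two lists agree up to order and signs.
\end{Lemma}

\begin{proof}
We work over $\mathbb C$, with $\cL$ spanned by all the $P_i$, and put $N=\dim\Sym_d$.
The complexification $V_{\mathbb C}$ is irreducible of dimension $d-q$.
The variety
\[
I_1=\{(x,\Omega):x\in V_{\mathbb C},\ \Omega x\in\cL x\}
\]
is a vector bundle over $V_{\mathbb C}$ with fibers of codimension $d-q$.
It is therefore irreducible of dimension $N$.
Its projection to $\Sym_d(\mathbb C)$ contains $\mathcal O$, so it is a finite unramified covering over a nonempty Zariski open set $\mathcal Z$.

Let $I_2$ consist of the triples $(x,x',\Omega)$ with $(x,\Omega),(x',\Omega)\in I_1$ and $x'\ne\pm x$.
Such $x,x'$ are linearly independent.
As $\Omega$ ranges over all symmetric matrices, $(\Omega x,\Omega x')$ ranges over the hyperplane $\{(g,g'):x'^\top g=x^\top g'\}$, of dimension $2d-1$.
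This hyperplane meets $\cL x\times\cL x'$ in dimension $2q-1$, unless $x^\top P_ix'=0$ for all $i$, in which case the dimension is $2q$.
Over pairs of the first kind, $I_2$ is thus irreducible of dimension $N$.
Pairs of the second kind have codimension $q$, and contribute dimension $N-q+1<N$.
Over $\mathcal Z$, the variety $I_2$ is a covering, so it has pure dimension $N$ and is therefore connected.
This means that the monodromy group acts doubly transitively on the pairs $\pm z_1,\dots,\pm z_\ell$ of critical points.

Near a point of $\mathcal O\cap\mathcal Z$, each given map coincides with one of the branches $\pm z_j$.
The hypothesis becomes $\sum_j\gamma_jz_jz_j^\top=0$, where $\gamma_j$ is the difference of the multiplicities of $\pm z_j$ in the two lists, so that $\sum_j\gamma_j=0$.
By analytic continuation, every monodromy image of $\gamma$ is also a relation.
A doubly transitive group acts irreducibly on the vectors with zero sum.
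If $\gamma\ne0$, all these vectors are therefore relations.
This gives $z_1z_1^\top=z_2z_2^\top$, a contradiction.
\end{proof}

\subsection{Uniqueness and stability}

\begin{Theorem}[Identifiability below the threshold]
\label{thm:unique}
Suppose that $k<2c$ or that $k=2c=2$.
For generic $X\in\cV^k$, every $X'\in\cV^k$ with $X'X'^\top=XX^\top$ is equivalent to $X$.
In particular, $\nu(F)=1$ for a generic table $F$.
\end{Theorem}

\begin{proof}
Let $k=2$, $c=1$ and $\cL=\R B$.
Generically, $X^\top BX$ has equal diagonal entries and a nonzero off-diagonal entry.
Signed permutations are the only $Q\in O(2)$ that keep the diagonal entries equal, and $X'=XQ$ for some $Q\in O(2)$.
This settles that case.

Appending the same columns to two inequivalent solutions gives two inequivalent solutions.
We may therefore assume $k=2c-1\ge3$.

\medskip\noindent\emph{Step 1: a second solution has the same stresses.}
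Suppose that the assertion fails.
Then on some open set $U$ there is an analytic map $X\mapsto X'$ with $\Phi(X')=\Phi(X)$ and $X'$ inequivalent to $X$.
We may assume that all points of $U$ are regular and satisfy Lemma~\ref{lem:hessian}.
The identity $d\Phi_{X'}\circ dX'=d\Phi_X$ shows that $dX'$ is invertible and that $d\Phi_X$ and $d\Phi_{X'}$ have the same image.
Hence $X$ and $X'$ have the same stresses.
Fix $X\in U$ and a stress $\Omega_0$ as in Lemma~\ref{lem:hessian}.

\medskip\noindent\emph{Step 2: the count-based case.}
The function $\langle\Omega_0,\Phi\rangle$ is preserved by the local diffeomorphism $X\mapsto X'$, and both points are critical for it.
So the kernels of its Hessians at $X$ and $X'$ correspond under $dX'$, and have the same image under $d\Phi$.
At $X$ the kernel is $\bigoplus_y\R x_y$, and at $X'$ it contains $\bigoplus_y\R x'_y$.
It follows that each $x'_zx_z'^\top$ equals $X\Delta X^\top$ for a diagonal $\Delta$.
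Comparing ranks, $x'_z$ is a multiple of a column of $X$.
Since the matrices $x_yx_y^\top$ are linearly independent and $\Phi(X')=\Phi(X)$, each column occurs once, with factor $\pm1$.
This is a contradiction.

\medskip\noindent\emph{Step 3: the class-normalized case.}
Here $q=c\ge2$, and each $x_y$ is a nondegenerate critical point of $x^\top\Omega_0x$ on $V$.
By the implicit function theorem it extends to a continuous family of critical points $x_y(\Omega)$, for all $\Omega$ near $\Omega_0$.
The resulting matrix $X(\Omega)$ lies in $U$ and has $\Omega$ as a stress.
By Step~1, the columns of $X(\Omega)'$ are critical points for $\Omega$ too.
Lemma~\ref{lem:monodromy} now makes $X(\Omega)$ and $X(\Omega)'$ equivalent for some $\Omega$, a contradiction.
\end{proof}

The next statement is a converse to the perturbation bounds of \cite{BFR}.

\begin{Corollary}[Lipschitz recovery]
Under the hypothesis of Theorem~\ref{thm:unique} for $\rD$, a generic table $F$ admits a constant $L_F$ such that every table $F'$ satisfies
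\[
\min_{\Sigma}\|F'-F\Sigma\|_2\le L_F\,\|\rD(F')-\rD(F)\|_2 ,
\]
where $\Sigma$ ranges over permutation matrices.
The corresponding statement holds for $\rCN$ and the matrix of profiles.
\end{Corollary}

\begin{proof}
The map $\Phi$ is an immersion at the amplitude matrix $X$ of $F$, which gives the bound near $X$ and its column permutations.
The amplitude matrices of all tables form a set with compact closure, and the points added in the closure have a zero column.
By Theorem~\ref{thm:unique}, and since $\Phi(X)$ has rank $k$, the quantity $\|\Phi(X')-\Phi(X)\|_2$ is bounded below away from those neighborhoods.
\end{proof}

\begin{Corollary}[Uniqueness of a simultaneous zero-diagonal basis]
Let $c>k/2$, and let $M_1,\dots,M_c$ be generic among real symmetric $k\times k$ matrices with zero diagonal.
If $Q$ is orthogonal and every $Q^\top M_iQ$ has zero diagonal, then $Q$ is a signed permutation.
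\end{Corollary}

\begin{proof}
Take the count-based case with $q=c+1$ and $m_i=k$.
The continuous map $X\mapsto(X^\top(P_i-P_q)X)_{i\le c}$ sends the rank-$k$ points of $\cV^k$ onto the tuples with zero diagonal.
Indeed, one may use the blocks $(tI+M_i)^{1/2}$ and $\sqrt t\,I$ for large $t$.
An open set of counterexamples would pull back to an open set of counterexamples to Theorem~\ref{thm:unique}.
\end{proof}

\section{The Critical Number of Classes}
\label{sec:critical}

Throughout this section $k=2c\ge4$.
There are now as many equations as unknowns, and a single regular example of ambiguity persists on an open set.

\begin{Lemma}[Persistence]
\label{lem:persist}
Let $X_1,\dots,X_\ell$ be positive, regular, pairwise inequivalent, and have the same image under $\Phi$.
Then there are diffeomorphisms preserving $\Phi$ from a neighborhood of $X_1$ onto neighborhoods of the $X_j$.
In particular, $\nu\ge\ell$ on a nonempty open set of tables.
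\end{Lemma}

\begin{proof}
The positive semidefinite matrices $S$ of rank $k$ form a manifold of dimension $dk-\binom k2$.
The $c$ equations $\tr(BS)=k\beta(B)$, $B\in\cL$, are independent on it at $\Phi(X_1)$, because $BX_1\ne0$ for $B\ne0$.
They cut out a manifold of dimension $dk-\binom k2-c=k(d-c)=\dim\cV^k$.
Near each $X_j$, the immersion $\Phi$ is thus a local diffeomorphism onto this same manifold.
\end{proof}

\subsection{A minimal worked example}

\begin{Example}[Two surveys with one operator]
\label{ex:pinwheel}
Take two binary questions and four classes of $65$ individuals, whose counts are the squares of the entries of
\[
X=\begin{pmatrix}1&7&8&4\\8&4&1&7\\4&1&7&8\\7&8&4&1\end{pmatrix},
\qquad
XX^\top=\begin{pmatrix}130&72&99&99\\72&130&99&99\\99&99&130&72\\99&99&72&130\end{pmatrix}.
\]
The eigenvalues of $XX^\top$ are $400,58,58,4$.
Exchanging the last two rows of $X$ gives an inequivalent matrix $X'$ with the same product.
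After division by $\sqrt{65}$, this is an ambiguity for $\rCN$ with $c=2$.
For $\rD$, append a third question with amplitudes $(1,8)$ in every class.
All rows of $X$ sum to $20$, so the two products still agree.

These points are regular.
In the basis $P_1,P_2$ of $\cL$, respectively $P_1-P_3,P_2-P_3$, a multiplier is a tuple $\lambda_1,\dots,\lambda_4\in\R^2$ with $\lambda_y-\lambda_z\perp g_{yz}$, where
\[
g_{12}=g_{34}=(a_1,a_2),\quad g_{23}=g_{14}=(a_2,a_1),\quad g_{13}=(b_1,b_2),\quad g_{24}=(b_2,b_1).
\]
Here $(a_1,a_2,b_1,b_2)$ is $(39,60,16,56)$, respectively $(-26,-5,-49,-9)$.
Since $a_1^2\ne a_2^2$, the first four conditions give
\[
\lambda_2-\lambda_1=\lambda_3-\lambda_4=s(a_2,-a_1),\qquad
\lambda_3-\lambda_2=\lambda_4-\lambda_1=t(-a_1,a_2).
\]
The last two become $sh+th'=th-sh'=0$, with $h=a_2b_1-a_1b_2\ne0$ and $h'=a_2b_2-a_1b_1$.
Hence $s=t=0$.
The matrix $X'$ has the same multipliers as $X$.
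\end{Example}

\subsection{The number of indistinguishable tables}

\begin{Theorem}[Finite ambiguity]
\label{thm:critical}
Let $k=2c\ge4$.
Then $\nu(F)\le2^{k^2}$ for generic $F$, and $\nu(F)\ge2$ on a nonempty open set of tables.
\end{Theorem}

\begin{proof}
The nonregular points form a thin set, and $\Phi$ has finite fibers on the regular set.
So the fiber through a generic $X$ contains only regular points.
They have the form $XQ$, where $Q^\top Q=I$ and, for $B$ in a basis of $\cL$, the first $k-1$ diagonal entries of $Q^\top X^\top BXQ$ equal $\beta(B)$.
The last diagonal entry is then correct by the trace.
These are $k^2$ quadratic equations in $k^2$ unknowns, and regularity says that the solutions are nonsingular.
B\'ezout's theorem gives the upper bound.

For the lower bound we construct two points as in Lemma~\ref{lem:persist}, by induction on $c$ for binary questions.
Example~\ref{ex:pinwheel} treats $c=2$.
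Given such a pair $X_1,X_2$ for $c-1$, Lemma~\ref{lem:persist} lets us move it so that both points are generic in the sense of Lemma~\ref{lem:extend}.
Then $[\iota X_1,u,v]$ and $[\iota X_2,u,v]$ form such a pair for $c$.
Remark~\ref{rem:split} extends it to all $m_i$.
\end{proof}

The order of the exponent in the upper bound cannot be improved.

\begin{Theorem}[Many indistinguishable tables]
\label{thm:exponential}
Let $k=2c\ge4$ and $m_i\ge k$ for all $i$.
On a nonempty open set of tables,
\[
\log\nu(F)\ \ge\ \frac{k^2}{4}\log\frac{4\sqrt e}{\pi}-O(k\log k),
\]
with an absolute implied constant.
Since $4\sqrt e/\pi>2$, we have $\nu(F)>2^{k^2/4}$ there when $k$ is large.
\end{Theorem}

\begin{proof}
\emph{Step 1: a random system of equations.}
Let $\mathcal K=\{Q\in O(k):Q\one=\one\}\cong O(k-1)$, of dimension $N=(c-1)(k-1)$.
We use the invariant metric in which the matrices $A_{yz}=e_ye_z^\top-e_ze_y^\top$, $y<z$, are orthonormal.
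Let $M_1,\dots,M_{c-1}$ be the traceless parts of independent matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $1$. Define
\[
Z:\mathcal K\to(\one^\perp)^{c-1},\qquad Z(Q)=\bigl(\diag(Q^\top M_iQ)\bigr)_{i<c}.
\]
Each $Z(Q)$ has law $\mathcal N(0,2I_N)$.
The differential $dZ_I(A)=(2\diag(M_iA))_i$ involves only off-diagonal entries, so it is independent of $Z(I)$.

The Kac--Rice formula \cite[Chapter~6]{AW} applies to a smooth Gaussian field with nondegenerate values.
It says that the zeros are almost surely nonsingular, and that their expected number is the integral of $\E[\,|\det dZ_Q|\mid Z(Q)=0]$ times the density of $Z(Q)$ at $0$.
By orthogonal invariance,
\begin{equation}
\label{eq:KR}
\E\,\#Z^{-1}(0)=\operatorname{vol}(\mathcal K)\,(4\pi)^{-N/2}\,\E|\det dZ_I| .
\end{equation}
Moreover $\operatorname{vol}(\mathcal K)=\prod_{j<k}2\pi^{j/2}/\Gamma(j/2)$, whose logarithm is $\frac{k^2}4\log(2\pi e^{3/2}/k)+O(k\log k)$ by Stirling's formula.

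\medskip\noindent\emph{Step 2: the Jacobian as a sum over spanning trees.}
On all skew-symmetric matrices, consider the map $A\mapsto((2\diag(M_iA))_{i<c},A\one)\in(\one^\perp)^c$.
Its last component has the tangent space of $\mathcal K$ as kernel, and its nonzero singular values equal $\sqrt k$.
So the determinant of the map is $\pm k^{(k-1)/2}\det dZ_I$.
The image of $A_{yz}$ has components $2(M_i)_{yz}(e_z-e_y)$ and $e_y-e_z$.
A set of $k-1$ vectors $e_y-e_z$ has determinant $\pm\sqrt k$ in $\one^\perp$ if the pairs $yz$ form a spanning tree, and $0$ otherwise.
Laplace expansion gives
\[
|\det dZ_I|=2^Nk^{(c-k+1)/2}|R|,\qquad
R=\sum_{(\tau_1,\dots,\tau_c)}\pm\prod_{i<c}\ \prod_{yz\in\tau_i}(M_i)_{yz}.
\]
The sum runs over the ordered partitions of the $n=\binom k2$ edges of the complete graph into $c$ spanning trees.
Let $T$ be their number.
The $T$ monomials are distinct.

\medskip\noindent\emph{Step 3: a lower bound for $\E|R|$.}
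Let $g$ be standard normal with density $\varphi$, and put $f(a)=\E|a+g|$.
For $a\ge0$ we have $(1+a^2)f'(a)-af(a)=2\int_0^a(\varphi(t)-\varphi(a))\,dt\ge0$.
Hence $f(a)\ge\sqrt{2/\pi}\sqrt{1+a^2}$.
Now single out one edge and write $R=R_0+\sum_{i<c}(M_i)_{yz}R_i$.
The inequality for $f$ and Jensen's inequality give
\[
\E|R|\ge\sqrt{2/\pi}\;\E\Bigl(\sum_{i\ge0}R_i^2\Bigr)^{1/2}\ge\sqrt{2/\pi}\,\Bigl(\sum_{i\ge0}(\E|R_i|)^2\Bigr)^{1/2}.
\]
Iterating over the edges yields $\E|R|\ge(2/\pi)^{n/2}\sqrt T$.

To bound $T$ we use the inequality of Gurvits \cite{Gurvits}.
Let $p$ be homogeneous of degree $n$ in $n$ variables, with nonnegative coefficients and no zero at which all variables have positive real part.
Then the coefficient of $t_1\cdots t_n$ in $p$ is at least $(n!/n^n)\inf_{t>0}p(t)/(t_1\cdots t_n)$.
Let $\kappa(t)=\sum_\tau\prod_{yz\in\tau}t_{yz}$ be the spanning-tree polynomial.
By the matrix-tree theorem, $p=\kappa^c$ satisfies the hypotheses, and the coefficient in question is $T$.
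Cayley's formula and the arithmetic--geometric mean inequality give $\kappa(t)\ge k^{k-2}\prod t_{yz}^{2/k}$.
Hence $T\ge e^{-n}k^{c(k-2)}$.
Substituting in \eqref{eq:KR},
\[
\log\E\,\#Z^{-1}(0)\ge\frac{k^2}4\log\Bigl(\frac{2\pi e^{3/2}}k\cdot\frac1{4\pi}\cdot\frac{8k}{\pi e}\Bigr)-O(k\log k)
=\frac{k^2}4\log\frac{4\sqrt e}\pi-O(k\log k).
\]

\medskip\noindent\emph{Step 4: realization by tables.}
Fix $M_1,\dots,M_{c-1}$ for which all zeros are nonsingular and their number is at least its expectation.
Put $M_c=0$ and $J=\one\one^\top$.
For $0<\varepsilon\ll\delta\ll1$, let $X$ have the $k\times k$ blocks
\[
\bigl((1-\delta)J+\delta I+\varepsilon M_i\bigr)^{1/2}\qquad(1\le i\le c),
\]
followed in the count-based case by the block $J^{1/2}=J/\sqrt k$.
Let $Q$ be a zero of $Z$.
Every block of $XQ$ has unit columns and is close to $J/\sqrt k$.
So $XQ$ is a positive point of $\cV^k$ of rank $k$.
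Modulo $I$, the matrices $X^\top BX$ with $B\in\cL$ have the same span as $J,M_1,\dots,M_{c-1}$.
Thus, for skew-symmetric $A$, the matrix $XQA$ is tangent to $\cV^k$ only if $A\one=0$ and $dZ_Q(QA)=0$.
This forces $A=0$, so $XQ$ is regular.
At most $k!$ of these positive points are equivalent to a given one.
Remark~\ref{rem:split} and Lemma~\ref{lem:persist} finish the proof.
\end{proof}

\section{Identifiability from Truncated Spectral Coordinates}
\label{sec:truncation}

The embedding of \cite{BFR} uses only a matrix $U_r$ of $r$ leading orthonormal eigenvectors of the operator, with $1\le r\le\min(k,d)$.
We now ask how many eigenvectors can be discarded before the profiles are lost.
In this section all $m_i$ equal $m$, and $s=k-r$.
Let $\mathcal S$ be the manifold of $m\times k$ matrices with unit columns.
The matrix $\Psi=[\psi_1\cdots\psi_k]$ consists of $q$ blocks $Y_1,\dots,Y_q\in\mathcal S$.

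\begin{Lemma}[One question]
\label{lem:one}
Suppose $ms<k$.
Let $A,A'\in\R^{k\times r}$, and let all $r\times r$ minors of $A$ be nonzero.
For generic $Y\in\mathcal S$ the following holds: if $Y'\in\mathcal S$ and $Y'A'=YA$, then $A'=\Sigma^\top A$ and $Y'=Y\Sigma$ for a signed permutation matrix $\Sigma$.
\end{Lemma}

\begin{proof}
We have $r>k/2\ge1$, so the rows $a_y^\top$ of $A$ are pairwise nonparallel.
Let the columns of $K\in\R^{k\times s}$ span $\ker A^\top$.
Any $s$ of its rows $\kappa_y^\top$ are independent, since the maximal minors of $K$ are proportional, up to sign, to the complementary minors of $A$.

For generic $Y=[z_1\cdots z_k]$, any $ms$ of the matrices $z_y\kappa_y^\top$ form a basis of $\R^{m\times s}$.
To see this for a given choice, divide the indices into $m$ groups of size $s$ and take $z_y=e_j$ on group $j$.
There are two consequences.
First, $Y\mapsto YA$ is an immersion at $Y$: if $\dot YA=0$, then $\dot Y=ZK^\top$, and tangency gives $z_y^\top Z\kappa_y=0$ for all $y$, so $Z=0$.
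Second, since $k>ms$, there is a relation $\sum_y\lambda_yz_y\kappa_y^\top=0$ with all $\lambda_y\ne0$.
This means that $L_0a_y=\lambda_yz_y$ for all $y$, for some $L_0\in\R^{m\times r}$.

Suppose that the conclusion fails on an open set of such $Y$, and choose a counterexample $Y'$ analytically in $Y$.
As in Theorem~\ref{thm:unique}, the differentials of $Y\mapsto YA$ and $Y'\mapsto Y'A'$ are both injective and have the same image.
In particular, all rows $a'_y$ of $A'$ are nonzero.
For $L$ near $L_0$, take $z_y=\epsilon_yLa_y/\|La_y\|$, where $\epsilon_y$ is the sign of $\lambda_y$.
Then $L$ is orthogonal to the common image, so $La_y'$ is parallel to the column $z_y'$ of $Y'$.
On a smaller open set of $L$ we thus have $z'_y=\epsilon_y'La_y'/\|La_y'\|$ with constant signs $\epsilon'_y$.
Pairing $YA=Y'A'$ with $L$ gives
\[
\sum_y\epsilon_y\|La_y\|=\sum_y\epsilon_y'\|La_y'\| .
\]
Both sides are analytic off finitely many subspaces of codimension $m\ge2$, whose complement is connected.
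The identity therefore holds for all $L$.

At a generic point of $\{L:La_y=0\}$ the left side is not differentiable, so some row of $A'$ is parallel to $a_y$.
After reordering, $a'_y=t_ya_y$ for all $y$.
The same argument applied to the difference of the two sides gives $\epsilon_y=\epsilon_y'|t_y|$.
Hence $t_y=\pm1$ and $z_y'=t_yz_y$, a contradiction.
\end{proof}

\begin{Theorem}[Truncation threshold]
\label{thm:truncation}
The following statements hold for both operators.
\begin{enumerate}
\item If $r\le(1-1/m)k$, then for every $q$ a generic table shares a matrix $U_r$ with infinitely many tables that have different profiles.
\item If $r>(1-1/m)k$ and $q>k^2$, then $\ran U_r$ determines the profiles of a generic table up to order.
In fact, every table with $k$ classes whose operator has $\ran U_r$ in its range has the same profiles.
\end{enumerate}
\end{Theorem}

\begin{proof}
It suffices to argue for fixed weights $w$, which we take uniform for $\rCN$.
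For the first statement, choose $U_r$ semialgebraically.
It lies in a manifold of dimension less than $dr=qmr\le qk(m-1)=\dim\mathcal S^q$.
So the union of the finite fibers of $\Psi\mapsto U_r$ is thin.

For the second statement we have $ms<k$, and hence $s<r$.
Put $\Lambda=\diag(\sqrt w)$ and $G=\Lambda\sum_iY_i^\top Y_i\Lambda$.
This matrix lies in the affine space $\mathcal G$ of symmetric matrices with diagonal $qw$.
If the columns of $R$ are $r$ leading orthonormal eigenvectors of $G$, then for generic $\Psi$ we have $\ran U_r=\ran\Psi A$ with $A=\Lambda R$.
Since $A$ depends on the data, we first check that it is generic enough for Lemma~\ref{lem:one}.

\medskip\noindent\emph{Step 1: the pair $(Y_i,G)$ is generic.}
The tangent vectors of $Y\mapsto Y^\top Y$, taken at all $Y\in\mathcal S$, span the symmetric matrices with zero diagonal.
Indeed, a linear functional annihilating them is constant on the image, which contains $\epsilon\epsilon^\top$ for every sign vector $\epsilon$.
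Thus $\binom k2\le q-1$ blocks suffice to move $G$ in all directions.
For each $i$, the map $\Psi\mapsto(Y_i,G)\in\mathcal S\times\mathcal G$ is therefore generically a submersion.

\medskip\noindent\emph{Step 2: the pair $(Y_i,\ran A)$ is generic.}
Consider the complex symmetric matrices that have a repeated eigenvalue, or an invariant $r$-plane with a vanishing Pl\"ucker coordinate.
They form a Zariski closed cone.
Let $h$ have distinct positive entries.
The matrix $G_0=hh^\top-\diag(h_y^2)$ has distinct eigenvalues $\theta_j$ and eigenvector matrix $(h_y/(\theta_j+h_y^2))$.
This is a scaled Cauchy matrix, so all its minors are nonzero.
Hence $G_0$ is outside the cone, and so is $q\Lambda^2+tG_0\in\mathcal G$ for large $t$.
For generic $G\in\mathcal G$, the spectrum is therefore simple and any $r$ rows of $R$ are independent.

At such a point, $G\mapsto\ran R$ is a submersion from $\mathcal G$ to the Grassmannian.
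To see this, let $R_\perp$ contain the other eigenvectors.
The derivative is $R_\perp^\top\dot GR$, divided entrywise by eigenvalue differences.
If it were not onto, some nonzero matrix $\Delta=R_\perp ZR^\top+RZ^\top R_\perp^\top$ would be diagonal.
Now $\Delta R=R_\perp Z$ has rank at most $s<r$, so $\Delta$ has at most $s$ nonzero entries.
Then $R^\top\Delta R=0$ forces $\Delta=0$, a contradiction.
Together with Step~1, this shows that $\Psi\mapsto(Y_i,\ran A)$ is generically a submersion.

\medskip\noindent\emph{Step 3: exclusion of other tables.}
A competing table gives $\Psi'\in\mathcal S^q$ and $A'\in\R^{k\times r}$ with $Y_i'A'=Y_iA$ for all $i$.
Suppose first that $A'$ is not of the form $\Sigma^\top A$.
For fixed $A$ and $A'$, Lemma~\ref{lem:one} confines each of the $q$ blocks to a thin set, and hence $\Psi$ to a set of codimension at least $q$.
Up to a common change of basis, the pairs $(A,A')$ depend on $rs+rk\le k^2<q$ parameters.
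So this case occurs only for a thin set of $\Psi$.

Otherwise $Y_i'\Sigma^\top A=Y_iA$ for all $i$.
For the pair $(A,A)$, the exceptional set in Lemma~\ref{lem:one} depends only on $\ran A$, and the only possible signed permutation is the identity.
By Step~2, a generic $\Psi$ has no block in that set.
Hence $Y_i'\Sigma^\top=Y_i$ for all $i$, that is, $\Psi'=\Psi\Sigma$.
\end{proof}

\begin{Remark}[Practical implication]
For a long binary survey, any number of leading eigenvectors greater than $k/2$ generically determines every class-conditional answer frequency, even without the eigenvalues.
For questions with $m\ge k$ modalities, discarding a single eigenvector already destroys identifiability.
\end{Remark}

\section{Discussion and Limitations}

Below the threshold, $\rD$ is a reparametrization of a generic table with its class names removed.
The passage to a density matrix then loses nothing else, and any further loss comes from truncation.

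The results have several limitations.
First, they are generic, and this cannot be avoided: repeating a question in Example~\ref{ex:pinwheel} gives ambiguous tables for every $q\ge2$.
Tables with empty cells are allowed as competitors, but are not covered as the table to be recovered.
Second, the proofs give neither an efficient recovery algorithm nor an explicit value of $L_F$.
Third, at $k=2c\ge4$ we do not decide whether nonnegativity makes some open set of tables identifiable, and Theorem~\ref{thm:exponential} assumes $m_i\ge k$.

Finally, the threshold on $r$ in Theorem~\ref{thm:truncation} is exact, but the condition $q>k^2$ is only sufficient.
Comparing dimensions with the Grassmannian gives the necessary condition $q(k-ms)\ge r^2$.
So the order $k^2$ is needed when $k-ms=1$.

\section{Conclusions and Future Work}

We found the exact number of classes up to which the density operators of a categorical survey determine its frequencies.
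The threshold depends only on the number of questions, and crossing it can raise the number of solutions from one to $2^{\Theta(k^2)}$.
For truncated embeddings of long surveys, the deciding quantity is instead the number of modalities.

Three questions seem natural next.
One is the least number of questions needed for a given truncation level.
Another is the threshold for tables with a prescribed pattern of empty cells.
The third is whether a table can be recovered in polynomial time when $q$ is proportional to $k$.

\end{document}
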